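# Tsallis-INF: A Short Proof of the Stochastic and Adversarial Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Zimmert and Seldin (2021), which bounds the pseudo-regret of Tsallis-INF against arbitrary adversaries and under a self-bounding constraint. The proof keeps the original learning rates, covers both importance-weighted and reduced-variance loss estimators, and matches or improves every constant. It consists of completing a square, computing second moments, and applying the Cauchy–Schwarz inequality. The new ingredient is a centering of the loss estimates under which the best arm's contribution to the stability term cancels against its contribution to the penalty term.

**Keywords:** Multi-armed Bandits, Best of Both Worlds, Tsallis Entropy, Self-Bounding Constraint

## 1. Introduction

The difficulty of a multi-armed bandit problem depends on how its losses are generated. With $K$ arms and $T$ rounds, the optimal pseudo-regret is logarithmic in $T$ for i.i.d. losses (Lai and Robbins, 1985) and of order $\sqrt{KT}$ for adversarial losses (Auer et al., 2002; Audibert and Bubeck, 2009). Bubeck and Slivkins (2012) asked for one algorithm that attains both rates. Zimmert and Seldin (2021) showed that Tsallis-INF does so with small explicit constants, and that its logarithmic guarantee extends to corrupted and stochastically constrained environments.

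The original proof rests on seven lemmas. Its delicate step is to remove the best arm from the regret bound. This leaves a term that is linear in the probabilities of the other arms, which is then controlled by splitting the horizon at a gap-dependent time. Masoudian and Seldin (2021) sharpen the logarithmic factors, starting from the same lemmas.

The simplest earlier proof that we know is due to Lee and Orabona (2025). It uses a general local-norm lemma for follow-the-regularized-leader (FTRL), together with a multiplicative bound on an auxiliary unconstrained iterate. It treats only importance-weighted estimators, uses a different learning rate, and deliberately gives up the constants. Its logarithmic bound is stated for i.i.d. losses.

We show that the full theorem needs neither apparatus. Our contributions are as follows:

1. We introduce a centering of the loss estimates that removes the best arm at no cost. No linear term remains, so the gap-dependent split disappears.
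2. We treat both estimators in one argument that uses only second moments. There are no Bregman divergences, Taylor remainders, or auxiliary iterates.
3. The resulting bounds are slightly stronger than the original ones. In particular, the additive terms $2/\Delta_{\min}$ and $\frac32\sqrt K$ are removed.

| | Estimators | Coefficient of $\sqrt{KT}$ | Coefficient of $\sum_{i\ne i^*}\frac{\log T}{\Delta_i}$ | Main tools |
|---|---|---|---|---|
| Zimmert and Seldin (2021) | IW, RV | 4, 2 | 4, 1 | Conjugates, third moments, gap-dependent split |
| Lee and Orabona (2025) | IW | 32 | 256 | Bregman divergences, local norms, auxiliary iterate |
| This paper | IW, RV | 4, 2 | 4, 1 | Completing a square, second moments |

*Table 1: Three analyses of Tsallis-INF with importance-weighted (IW) or reduced-variance (RV) estimators.*

Sections 2 and 3 define the problem and the algorithm. Section 4 states the theorem and explains the centering. Section 5 derives the theorem from two lemmas, which are proved in Appendix A. Section 6 concludes. The proofs use no results from the bandit literature.

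## 2. Problem Setting

There are $K\ge2$ arms. In round $t$ the environment chooses $\ell_t\in[0,1]^K$, possibly at random and depending on the past. The learner draws an arm $I_t$ from a distribution $w_t$ and sees only $\ell_{t,I_t}$. We write $\mathbb E_t$ for expectation conditional on the past and on $\ell_t$, so that only $I_t\sim w_t$ is random. The pseudo-regret is

$$
\overline{Reg}_T=\max_j\ \mathbb E\Big[\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,j})\Big].
$$

Let $\Delta\in[0,1]^K$ have exactly one zero entry, with index $i^*$. The *self-bounding constraint* with constant $C$ is the inequality

$$
\overline{Reg}_T\ \ge\ \mathbb E\Big[\sum_{t=1}^T\sum_{i\ne i^*}\Delta_i w_{t,i}\Big]-C. \tag{1}
$$

For example, i.i.d. losses with a unique best arm satisfy (1) with $C=0$ and $\Delta$ the vector of suboptimality gaps. In general, $i^*$ need not attain the maximum in the definition of $\overline{Reg}_T$.

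## 3. The Tsallis-INF Algorithm

### 3.1 Definition

For $v$ in the probability simplex $\mathcal P$, let

$$
F(v;L,\gamma)=\langle v,L\rangle-2\gamma\Big(\sum_i\sqrt{v_i}-1\Big).
$$

Tsallis-INF with power $1/2$, symmetric regularization, and learning rate $\eta_t$ plays

$$
w_t=\arg\min_{v\in\mathcal P}F(v;\hat L_{t-1},\gamma_t),\qquad \gamma_t=\frac2{\eta_t},\qquad \hat L_t=\sum_{s=1}^t\hat\ell_s .
$$

The loss estimates are

$$
\hat\ell_{t,i}=\frac{\mathbf 1(I_t=i)\,(\ell_{t,i}-B_{t,i})}{w_{t,i}}+B_{t,i},
$$

and they satisfy $\mathbb E_t[\hat\ell_t]=\ell_t$. The two versions of the algorithm are specified below. We also introduce constants $m$ and $r$ to treat them together.

| | $\eta_t$ | $B_{t,i}$ | $m$ | $r$ |
|---|---|---|---|---|
| IW | $2/\sqrt t$ | $0$ | $0$ | $1$ |
| RV | $4/\sqrt t$ | $\frac12\mathbf 1(w_{t,i}\ge\eta_t^2)$ | $\frac12$ | $\frac12$ |

In both versions $\gamma_t=r\sqrt t$, and $|\ell-m|\le r$ for every $\ell\in[0,1]$. We set $\gamma_0=0$ and write $x_{t,i}=\sqrt{w_{t,i}}$ throughout.

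### 3.2 Explicit Form of the Weights

For $v\in\mathcal P$, $\gamma>0$, and any $\nu<\min_iL_i$, completing the square gives

$$
F(v;L,\gamma)=\nu+2\gamma-\sum_i\frac{\gamma^2}{L_i-\nu}+\sum_i(L_i-\nu)\Big(\sqrt{v_i}-\frac{\gamma}{L_i-\nu}\Big)^2. \tag{2}
$$

As $\nu$ runs over $(-\infty,\min_iL_i)$, the sum $\sum_i\gamma^2/(L_i-\nu)^2$ increases continuously from $0$ to $\infty$. When it equals $1$, all the squares in (2) vanish at a point of $\mathcal P$, which is therefore the unique minimizer. Hence all $x_{t,i}$ are positive, and there is a number $\nu_t$ with

$$
\hat L_{t-1,i}=\nu_t+\frac{\gamma_t}{x_{t,i}}\qquad\text{for all } i. \tag{3}
$$

## 4. Main Results

### 4.1 The Regret Bounds

**Theorem 1.** *For every $T\ge1$ and every environment, Tsallis-INF satisfies*

$$
\overline{Reg}_T\le\begin{cases}4\sqrt{KT},&\text{with IW,}\\[2pt] 2\sqrt{KT}+8K\log T+15,&\text{with RV.}\end{cases}
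$$

*Suppose also that (1) holds, and define*

$$
A=r^2\sum_{i\ne i^*}\frac{4\log T+9}{\Delta_i},\qquad M=\begin{cases}2\log T+3,&\text{with IW,}\\ 8K\log T+15,&\text{with RV.}\end{cases}
$$

*Then $\overline{Reg}_T\le A+2M+C$. If $C\ge0$, then also $\overline{Reg}_T\le A+2M+\sqrt{AC}$.*

The proof is given in Section 5.

**Remark 2 (the original theorem follows).** The adversarial bounds in Theorem 1 of Zimmert and Seldin (2021) are $4\sqrt{KT}+1$ and $2\sqrt{KT}+10K\log T+16$, which follow at once. For their remaining bounds, put $\Delta_{\min}=\min_{i\neq i^*}\Delta_i$ and

$$
A'=r^2\sum_{i\ne i^*}\frac{4\log T+12}{\Delta_i}+\frac2{\Delta_{\min}},\qquad D=\begin{cases}4\log T+\frac32\sqrt K+8,&\text{with IW,}\\[2pt] 28K\log T+\frac32\sqrt K+32,&\text{with RV.}\end{cases}
$$

Under (1), they assert that $\overline{Reg}_T\le A'+D+C$, and that $\overline{Reg}_T\le2\sqrt{A'C}+D$ when $C>A'$. Both follow from Theorem 1, because $A\le A'$, $2M\le D$, and $A+\sqrt{AC}\le2\sqrt{A'C}$ when $C>A'$.

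**Remark 3.** The argument that Zimmert and Seldin give for the adversarial RV bound yields $14K\log T$, whereas their statement has $10K\log T$. Theorem 1 confirms the stated bound.

### 4.2 Intuition Behind the Centering

This subsection is motivation and is not used in the proofs.

The constraint (1) gives no control over the arm $k=i^*$, so that arm must be removed from the regret bound. Up to a common factor of about $r/\sqrt t$, round $t$ costs a *penalty* and a *stability* term. The penalty is

$$
\sum_ix_i-1=\sum_{i\ne k}x_i-(1-x_k).
$$

We would therefore like each arm $i\ne k$ to contribute at most $x_i$ to the stability, and arm $k$ at most $1-x_k$.

Subtracting a common number from all loss estimates does not change the algorithm, so the analysis may choose this number freely. Consider IW estimators. Subtract the observed loss when $I_t=k$, and a fraction $c\in[0,1]$ of it otherwise. As $w_k\to1$, the second-moment calculation in Appendix A.2, with $c$ in place of $\frac12$, gives two requirements:

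- An arm $i\ne k$ contributes about $x_i+(1-2c)x_i^3$. This calls for $c\ge\frac12$.
- Arm $k$ contributes about $c^2(1-w_k)\approx2c^2(1-x_k)$. This calls for $c^2\le\frac12$.

Zimmert and Seldin (2021) use $c=1$ for their main theorem. They use $c=0$ for general Tsallis powers, and this is also the choice of Lee and Orabona (2025). Each choice violates one requirement. We take $c=\frac12$, which meets both.

## 5. Proofs

### 5.1 Key Lemmas

A *centering* in round $t$ is a real random variable $b_t$, which may depend on $I_t$ and $\ell_t$. Put $g_{t,i}=\hat\ell_{t,i}-b_t$. We call $b_t$ *admissible* if $\gamma_t+x_{t,i}g_{t,i}>0$ for all $i$. In that case, define the stability term

$$
S_t=\sum_i\frac{x_{t,i}^3\,g_{t,i}^2}{\gamma_t+x_{t,i}g_{t,i}} .
$$

We also write

$$
\delta_t=2(\sqrt t-\sqrt{t-1})=\int_{t-1}^t\frac{ds}{\sqrt s}\ \ge\ \frac1{\sqrt t}.
$$

**Lemma 4.** *For any admissible centerings $b_1,\dots,b_T$,*

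$$
\overline{Reg}_T\le\mathbb E\Big[\sum_{t=1}^T\Big(S_t+r\delta_t\Big(\sum_ix_{t,i}-1\Big)\Big)\Big].
$$

This is the standard FTRL decomposition (see Lattimore and Szepesvári, 2020, Chapter 28). The expression $S_t$ appears in Appendix C of Zimmert and Seldin (2021), where it is derived from the convex conjugate. We read it off from (2). The next lemma is the new step.

**Lemma 5.** *Fix an arm $k$ and a round $t$ with $\eta_t\le1$. Let $\theta_k=1$, and let $\theta_i=\frac12$ for $i\neq k$. Then the centering*

$$
b_t=m+\theta_{I_t}(\ell_{t,I_t}-m)
$$

*is admissible, and*

$$
\mathbb E_t[S_t]\le\frac r{\sqrt t}\Big(\sum_{i\ne k}x_{t,i}+(1-x_{t,k})\Big)+\varepsilon_t,\qquad \varepsilon_t=\begin{cases}2/t,&\text{with IW,}\\ 8K/(t-8),&\text{with RV.}\end{cases}
$$

### 5.2 Proof of Theorem 1

In a round where all $B_{t,i}$ vanish, the estimates are nonnegative, so $b_t=0$ is admissible. Dropping either summand from the denominators of the nonzero terms of $S_t$ then gives

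$$
S_t\le\langle w_t,\hat\ell_t\rangle=\ell_{t,I_t}\le1,\qquad \mathbb E_t[S_t]\le\sum_i\frac{x_{t,i}^3\,\mathbb E_t[\hat\ell_{t,i}^2]}{\gamma_t}\le\sum_i\frac{x_{t,i}}{\gamma_t}. \tag{4}
$$

**Removing one arm.** Fix an arm $k$. We have $\eta_t>1$ in the first 3 rounds with IW and the first 15 rounds with RV. In these rounds all $B_{t,i}$ vanish, and we use $b_t=0$ and $S_t\le1$. In all later rounds we use Lemma 5. The early bounds and the later $\varepsilon_t$ add up to at most $M$, because $\sum_{s=2}^T1/s\le\log T$.

The penalty in Lemma 4 equals $r\delta_t\sum_{i\ne k}x_{t,i}-r\delta_t(1-x_{t,k})$. Since $\delta_t\ge1/\sqrt t$, its negative part absorbs the term $r(1-x_{t,k})/\sqrt t$ from Lemma 5. Therefore

$$
\overline{Reg}_T\le M+\sum_{t=1}^Ta_t\sum_{i\ne k}\mathbb E[x_{t,i}],\qquad a_t=r\Big(\frac1{\sqrt t}+\delta_t\Big). \tag{5}
$$

We have $a_1=3r$ and $a_t\le2r\delta_t$. For $t\ge2$, Jensen's inequality gives $\delta_t^2\le\int_{t-1}^tds/s$. Hence

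$$
\sum_{t=1}^Ta_t\le4r\sqrt T,\qquad\sum_{t=1}^Ta_t^2\le r^2(4\log T+9). \tag{6}
$$

**Adversarial bound.** We use $\sum_ix_{t,i}\le\sqrt K$. With RV, (5) and (6) give $\overline{Reg}_T\le2\sqrt{KT}+M$. With IW, take $b_t=0$ in every round instead. Lemma 4 and the second bound in (4) then give $\overline{Reg}_T\le\sqrt K\sum_ta_t\le4\sqrt{KT}$.

**Bounds under the self-bounding constraint.** We finish with the usual self-bounding step (compare Gaillard et al., 2014; Wei and Luo, 2018; Zimmert and Seldin, 2021). Write $R=\overline{Reg}_T$ and take $k=i^*$ in (5). By Cauchy–Schwarz, (6), and (1),

$$
R-M\le\sqrt{\sum_{t=1}^T\sum_{i\ne i^*}\frac{a_t^2}{\Delta_i}}\ \sqrt{\sum_{t=1}^T\sum_{i\ne i^*}\Delta_i\,\mathbb E[w_{t,i}]}\ \le\ \sqrt{A(R+C)}. \tag{7}
$$

The right side is at most $(A+R+C)/2$, so $R\le A+2M+C$.

Finally, let $C\ge0$ and $y=R-A-2M$. If $y\le0$, the last claim holds. Otherwise $R>M$, and squaring (7) gives $Ry\le AC-M^2$. Since $0<y\le R$, we obtain $y\le\sqrt{AC}$. $\blacksquare$

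## 6. Discussion

The core of the proof is inequality (5), in which $a_t\sim2r/\sqrt t$. Inequalities of this shape were known with larger coefficients. Lee and Orabona (2025) obtain $16/\sqrt t$ for IW at their learning rate, and Masoudian and Seldin (2021) derive $\frac54/\sqrt t$ for RV from the original lemmas. The coefficient is squared in (7), so neither inequality gives the original leading constants by this route. The centering in Lemma 5 does, which is why a single application of Cauchy–Schwarz suffices.

Like the original theorem, Theorem 1 assumes that $\Delta$ has a unique zero entry. Analyses that allow several best arms are given by Ito (2021) and Jin et al. (2023). It would be interesting to know whether a suitable centering can shorten those arguments as well.

## Appendix A. Proofs of the Key Lemmas

### A.1 The Regret Decomposition

**Proof of Lemma 4.** Let $\Phi_t=\min_{v\in\mathcal P}F(v;\hat L_t,\gamma_t)$. Then $\Phi_0=0$. Evaluating $F$ at the vertices of $\mathcal P$ gives $\Phi_T\le\hat L_{T,j}$ for every $j$.

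Fix $t$ and drop this index from $x$ and $g$. We bound $\Phi_{t-1}$ from above by taking $v=w_t$ and using (3):

$$
\Phi_{t-1}\le\nu_t+\gamma_t\sum_ix_i-2\gamma_{t-1}\Big(\sum_ix_i-1\Big).
$$

We bound $\Phi_t$ from below by taking $\nu=\nu_t+b_t$ in (2) and dropping the squares. This is allowed because $\hat L_{t,i}-\nu=(\gamma_t+x_ig_i)/x_i>0$. Thus

$$
\begin{aligned}
\Phi_t&\ge\nu_t+b_t+2\gamma_t-\sum_i\frac{\gamma_t^2x_i}{\gamma_t+x_ig_i}\\
&=\nu_t+b_t+2\gamma_t-\sum_i\Big(\gamma_tx_i-x_i^2g_i+\frac{x_i^3g_i^2}{\gamma_t+x_ig_i}\Big)\\
&=\nu_t+2\gamma_t-\gamma_t\sum_ix_i+\langle w_t,\hat\ell_t\rangle-S_t,
\end{aligned}
$$

where the last line uses $\sum_ix_i^2g_i=\langle w_t,\hat\ell_t\rangle-b_t$. Since $2(\gamma_t-\gamma_{t-1})=r\delta_t$, the two bounds combine to

$$
\langle w_t,\hat\ell_t\rangle\le\Phi_t-\Phi_{t-1}+S_t+r\delta_t\Big(\sum_ix_i-1\Big).
$$

Sum over $t$, use $\Phi_T-\Phi_0\le\hat L_{T,j}$, and take expectations. The lemma follows from $\mathbb E_t[\langle w_t,\hat\ell_t\rangle-\hat\ell_{t,j}]=\mathbb E_t[\ell_{t,I_t}-\ell_{t,j}]$. $\blacksquare$

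### A.2 The Stability Term

**Proof of Lemma 5.** Drop the index $t$, write $\mathbb E$ for $\mathbb E_t$, and let $s_i$ be the $i$-th summand of $S$. Note that $\gamma=2/\eta\ge2$ and $\ell_I/2\le b\le1$.

**Second moments.** Let $Z_i=\mathbf 1(I=i)/w_i-\theta_I$ and $\sigma_i=x_i^3\,\mathbb E[Z_i^2]$. We claim that

$$
\sigma_i\le x_i\ \text{ for all } i,\qquad\text{and}\qquad\sigma_k\le1-x_k. \tag{8}
$$

Expanding the square gives

$$
\mathbb E[Z_i^2]=\frac1{w_i}-2\theta_i+\mathbb E[\theta_I^2],\qquad\mathbb E[\theta_I^2]=\frac{1+3w_k}4\le1 .
$$

For $i\ne k$ we have $2\theta_i=1$, so $\mathbb E[Z_i^2]\le1/w_i$ and $\sigma_i\le x_i$. For arm $k$ the expression factors as

$$
\sigma_k=x_k\Big(1-\frac34x_k^2\Big)(1-x_k^2).
$$

This is at most $x_k$. Moreover, $x(1-\frac34x^2)$ has maximum $\frac49$ on $[0,1]$, attained at $x=\frac23$. Hence $\sigma_k\le\frac49(1+x_k)(1-x_k)\le1-x_k$, which proves (8).

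**Arms with $B_i=m$.** With IW, this case covers all arms. Here $g_i=(\ell_I-m)Z_i$, so $x_i^3\,\mathbb E[g_i^2]\le r^2\sigma_i$. We also have $x_ig_i\ge-d_i$, with $d_i$ chosen as follows:

- With IW, $g_i\ge-b\ge-1$, and we take $d_i=x_i\le1$.
- With RV, $|g_i|\le\frac12|Z_i|\le\frac1{2w_i}$ and $x_i\ge\eta$, and we take $d_i=\frac1{2x_i}\le\frac1{2\eta}$.

In both cases $d_i\le\gamma/2$. So the denominator of $s_i$ is positive, and its reciprocal is at most $\frac1{\gamma-d_i}\le\frac1\gamma+\frac{2d_i}{\gamma^2}$. Using $\gamma=r\sqrt t$ and $\sigma_i\le x_i$, we get

$$
\mathbb E[s_i]\le\frac{r\sigma_i}{\sqrt t}+\frac{2x_id_i}t=\frac{r\sigma_i}{\sqrt t}+\begin{cases}2w_i/t,&\text{with IW,}\\ 1/t,&\text{with RV.}\end{cases} \tag{9}
$$

**Arms with $B_i\ne m$.** This case occurs only with RV, when $B_i=0$ and $x_i<\eta$. Then $g_i\ge-b\ge-1$, so the denominator of $s_i$ is at least $\gamma-\eta>0$. Since $\ell_I/2\le b\le1$,

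$$
\mathbb E[g_i^2]=\mathbb E[\hat\ell_i^2]-2\,\mathbb E[\hat\ell_ib]+\mathbb E[b^2]\le\ell_i^2\Big(\frac1{w_i}-1\Big)+1\le\frac1{w_i}.
$$

With $\gamma=\sqrt t/2$ and $\eta=4/\sqrt t$, this gives

$$
\mathbb E[s_i]\le\frac{x_i}{\gamma-\eta}\le\frac\eta{\gamma-\eta}=\frac8{t-8}. \tag{10}
$$

All denominators are positive, so $b$ is admissible. Summing (9) and (10) over the arms gives $\mathbb E[S]\le\frac r{\sqrt t}\sum_i\sigma_i+\varepsilon_t$, and (8) completes the proof. $\blacksquare$
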